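\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}

\def\O{\mathcal{O}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\def\Err{\mathcal{E}}
\def\TV{\mathrm{TV}}
\def\hit{\mathrm{hit}}

\title{No-Regret Submodular Selection of Forward-Looking Strategic Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $m$-experts problem of Sadeghi and Fazel, a learner repeatedly selects $m$ of $K$ forecasters, who may misreport their beliefs in order to be selected. For the submodular utility with curvature $c$, Sadeghi and Fazel state a $(1-\frac ce)$-regret bound of $\O(\sqrt{mT\ln K}+m\ln K)$ against experts who look one round ahead. We strengthen both the incentive guarantee and the regret bound. Our polynomial-time algorithm selects at most $m$ experts per round and is strictly incentive-compatible in their sense. In addition, experts who look arbitrarily far ahead report within $\delta$ of their beliefs. The $(1-\frac ce)$-regret with respect to the true beliefs is $\min\{\sqrt{mT},m^2/c\}$ up to factors polylogarithmic in $KT/\delta$, so it is polylogarithmic in $T$ for every fixed $c>0$. We also show that the tolerance $\delta$ cannot be removed: already for $m=2$, exact incentive compatibility for forward-looking experts forces linear $(1-\frac ce)$-regret.
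\end{abstract}

\section{Introduction}\label{sec:1}
Prediction with expert advice is a basic model of sequential decision making. A learner faces $T$ binary events, receives forecasts from $K$ experts, and tries to do nearly as well as the best fixed choice in hindsight. Often the learner keeps a panel of $m$ experts and is satisfied when some member of the panel is right. The value of a panel is then a submodular function, and a good panel consists of experts who err on different events.

Experts who want a seat on the panel can exploit this preference for diversity. A forecaster is most valuable on the outcome that her rivals consider unlikely, so she gains by exaggerating its probability. Moreover, a reputation earned today affects selections far in the future. We therefore look for an algorithm that has no regret and under which misreporting does not pay, however far ahead the experts plan.

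\subsection{Related work}
Online prediction with strategic experts was introduced in \cite{rs17}. For $m=1$, \cite{freeman} gave the WSU algorithm, which has regret $\O(\sqrt{T\ln K})$ and is incentive-compatible for \emph{myopic} experts, who care only about the next round. Bandit feedback is treated further in \cite{zm24}. For \emph{forward-looking} experts, \cite{frongillo} obtained the same regret with reports that are within $\tilde\O(1/\sqrt T)$ of the beliefs. Building on the lotteries of \cite{elf}, \cite{kmm} obtained exact incentive compatibility with regret $\tilde\O(\sqrt{KT})$. All of these works select a single expert.

The closest work is that of Sadeghi and Fazel \cite{sf}, who introduced the strategic $m$-experts problem. For the modular utility, they showed that Follow the Perturbed Leader is approximately incentive-compatible with regret $\O(\sqrt{T\ln(K/m)})$, and noted that this extends to forward-looking experts. For the submodular utility, their Theorems 6 and 7 give an online distorted greedy algorithm with $(1-\frac ce)$-regret $\O(\sqrt{mT\ln K}+m\ln K)$, stated to be incentive-compatible for myopic experts. We know of no earlier guarantee for forward-looking experts with this utility.

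Without incentives, online submodular maximization was studied in \cite{sg08}, and \cite{hls} obtained $(1-\frac ce-\varepsilon)$-regret $\O(\sqrt{mT\ln(K/m)})$. Recently, \cite{nt26} obtained a $\sqrt T$ rate under bandit feedback. We use several known tools: the concave relaxation of coverage functions \cite{as04} and its online form \cite{salem}, exponential weights over $m$-sets \cite{kwk,mss}, and discounted scores that allow a learner to leave a default action at almost no cost \cite{kp}. Turning scores into random bits comes from \cite{elf}. Assigning each past round to a freshly drawn expert comes from \cite{kmm}. Statistical reviews that an honest agent expects to pass go back to \cite{radner}.

\subsection{Contributions}
Let $N=m\ln(eK/m)$ and $\Lambda=\ln(KT/\delta)$. Our main result (Theorem \ref{thm-5}) is an efficient algorithm that is strictly incentive-compatible for myopic experts and keeps the reports of forward-looking experts within $\delta$ of their beliefs. Without knowing $c$, it achieves
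\[
\Big(1-\frac ce\Big)\text{-}R_T\le\O\Big(\min\Big\{\sqrt{\Lambda^3NT},\ \frac{\Lambda^3mN}{c}\Big\}\Big).
\]
This matches the bound of \cite{sf} up to logarithmic factors for all $c$, and replaces $\sqrt T$ by a power of $\ln T$ for fixed $c>0$. The algorithm selects at most $m$ experts. A second version selects exactly $m$, with $K\Lambda^3$ in place of $\Lambda^3$.

The main idea is that a truthful expert expects her own average loss to be at most $1/4$. We let experts whose recent losses are about this small override a manipulable base algorithm, which sees only old data. A truthful expert then expects the base algorithm to be irrelevant to her. The overrides cost almost nothing against the $(1-\frac ce)$ benchmark, essentially because $\frac34\cdot\frac1e>\frac14$.

Theorem \ref{thm-6} shows that the result fails under exact forward-looking incentive compatibility, regardless of running time.

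We also revisit myopic experts. Section \ref{sec:example} shows that the online distorted greedy algorithm is in fact not incentive-compatible for the submodular utility. Theorem \ref{thm-2} gives a simple replacement that attains the bound above without the factors $\Lambda^3$. For the modular utility, it removes the factor $\sqrt m$ that \cite{sf} pay for exact incentive compatibility.

\section{Preliminaries}\label{sec:2}
\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $x(C)=\sum_{j\in C}x_j$, and $\one_C$ for the indicator vector of $C$. An $m$-set is a subset of $[K]$ of size $m$. Total variation distance is denoted by $\TV$. For a set function $f$, let $f(j|A)=f(A\cup\{j\})-f(A)$. The curvature of a monotone submodular $f\not\equiv0$ with $f(\emptyset)=0$ is
\[
c_f=1-\min_{j:f(\{j\})>0}\frac{f(j|[K]\setminus\{j\})}{f(\{j\})}.
\]

\textbf{Negative dependence.} A random $m$-set $B$ has \emph{product form} if $\P(B=S)\propto\prod_{j\in S}z_j$ for some positive numbers $z_j$. Such distributions are strongly Rayleigh \cite{bbl,bj}. We use two standard consequences \cite{bbl}, valid for each $C\subseteq[K]$.
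\begin{itemize}
\item[(NA)] If $\varphi$ and $\psi$ are both nondecreasing or both nonincreasing, then $\E[\varphi(B\cap C)\psi(B\setminus C)]\le\E[\varphi(B\cap C)]\,\E[\psi(B\setminus C)]$.
\item[(RR)] The generating polynomial of $|B\cap C|$ has only real roots. Hence $|B\cap C|$ is distributed as a sum of $m$ independent, possibly degenerate, Bernoulli variables.
\end{itemize}
One can sample $B$ and compute its marginals in $\O(Km)$ operations, using the usual recursion for elementary symmetric polynomials.

\textbf{Proper scoring rules.} A bounded function $g:[0,1]\times\{0,1\}\to\mathbb R$ is a proper scoring rule if, for every $b$, the report $p=b$ maximizes $b\,g(p,1)+(1-b)g(p,0)$. The maximum $G(b)$ is called its value function. It is convex, and wherever it is differentiable in $(0,1)$ we have \cite{savage}
\begin{equation}\label{eq:savage}
g(p,r)=G(p)+(r-p)G'(p).
\end{equation}

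\section{$m$-experts problem}\label{sec:3}
We use the model of \cite{sf}, with $2\le m<K$ and $T\ge2$. Beliefs $b_{i,t}\in[0,1]$ and outcomes $r_t\in\{0,1\}$ are arbitrary and fixed in advance. At round $t$, each expert $i$ reports $p_{i,t}\in[0,1]$, the learner announces a set $S_t$ with $|S_t|\le m$, and $r_t$ is revealed. As in the algorithms of \cite{sf}, $S_t$ depends only on earlier rounds and on the learner's randomness. We also let the learner select a set at round $T+1$. With $\ell(p,r)=(p-r)^2$, the two utilities are
\[
f_t(S)=1-\prod_{i\in S}\ell(b_{i,t},r_t)\quad\text{(submodular)},\qquad
f_t(S)=\frac1m\sum_{i\in S}\big(1-\ell(b_{i,t},r_t)\big)\quad\text{(modular)}.
\]
The utility is the submodular one unless we say otherwise. Let $f=\sum_tf_t$ and $f^*=\max_{|S|=m}f(S)$. The $a$-regret is $a\text{-}R_T=af^*-\E\sum_tf_t(S_t)$.

To define incentives, fix an expert $i$, rounds $t<\tau\le T+1$, and a history before round $t$. Fix also her beliefs $b_{i,s}$ and her rivals' reports $p_{-i,s}$ for $t\le s<\tau$. She regards the outcomes as independent, with $r_s\sim\mathrm{Bern}(b_{i,s})$. A \emph{plan} $P$ chooses each report $p_{i,s}$ as a possibly random function of what she has seen before round $s$. Let $u(P)$ be the probability she assigns to $i\in S_\tau$, and let $P^*$ be the truthful plan.

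\begin{defn}[\cite{freeman,sf}]\label{def-1}
An algorithm is \emph{incentive-compatible} if $u(P)\le u(P^*)$ in every such situation with $\tau=t+1$. It is \emph{strictly} so if every misreport makes the inequality strict.
\end{defn}

\begin{defn}\label{def-2}
An algorithm is \emph{exactly incentive-compatible for forward-looking experts} if $u(P)\le u(P^*)$ in every such situation, for all $\tau>t$. It is \emph{$\delta$-incentive-compatible for forward-looking experts} if there is $\nu\in(0,1]$ such that, in every such situation,
\[
u(P)\le u(P^*)+\nu\Big(\delta^2-\sum_{s=t}^{\tau-1}\E(p_{i,s}-b_{i,s})^2\Big).
\]
\end{defn}

Under the second property, no plan gains more than $\delta^2$. Also, a plan that starts with $|p_{i,t}-b_{i,t}|>\delta$ is strictly worse than $P^*$ for every target round $\tau$. So an expert who maximizes any nonzero conic combination of her future selection probabilities reports within $\delta$ of her belief.

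\subsection{Motivating example}\label{sec:example}
The marginal value of expert $j$ is $1-\ell(p_{j,t},r_t)$ times a product of her rivals' losses. The proof of \cite[Theorem 6]{sf} infers incentive compatibility from the fact that she does not control this product. However, the product depends on $r_t$, and outcome-dependent weights do not preserve properness \cite{gr11}.

To see the effect, run the online distorted greedy algorithm with $K=3$, $m=2$ and step size $\eta$. At round 1, suppose that experts 2 and 3 report $0$, while expert 1 believes $\frac12$ and reports $p$. If $r_1=1$, both WSU instances receive the rewards $(2p-p^2,0,0)$. If $r_1=0$, the first instance receives $\frac12(1-p^2,1,1)$. The second then receives $(0,p^2,p^2)$ if the first chose expert 1, which has probability $\frac13$, and zero otherwise.

Rewards $(y,z,z)$ move the weight of expert 1 to $\frac13+\frac{2\eta}9(y-z)$. If her two weights are $a$ and $a'$, she is selected with probability $a+(1-a)\frac{2a'}{1+a'}$. Her expected selection probability at round 2 is therefore
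\[
\frac23+\frac{\eta}{36}(10p-7p^2)+\O(\eta^2).
\]
As $\eta\to0$, her best report tends to $\frac57$. A small step size thus does not even make the distortion small.

\subsection{Naive approach}\label{sec:naive}
Myopic experts can be handled by delaying the use of their reports. We describe such an algorithm for a general delay $D\ge1$, since it will serve as our base algorithm.

After round $t$, draw a \emph{success set} $C_t$ that contains each $j$ independently with probability $1-\ell(p_{j,t},r_t)$. Let $X_{j,t}=\one[j\in C_t]$. Under truthful reports, $f_t(S)=\P(S\cap C_t\ne\emptyset)$. Put $\alpha=1-\frac1e+\frac1{100m}<0.64$ and define the concave function
\[
\Psi_C(x)=\theta_C\min\{1,x(C)\},\qquad\text{where }\theta_C=1\text{ if }|C|=1\text{ and }\theta_C=\alpha\text{ otherwise.}
\]
Let $\Psi_t=\Psi_{C_t}$. At a point $x_t$ we use the supergradient $d_t=\theta_{C_t}\one[x_t(C_t)\le1]\one_{C_t}$. For the modular utility, we instead take $\Psi_t(x)=x(C_t)$ and $d_t=\one_{C_t}$.

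\emph{Delayed Hedge} runs in epochs $k=0,1,\dots$ with step sizes $\eta_k=2^{-k}/(D+1)$. Let $M=(D+1)N$, and let $t_0$ be the first round of the current epoch. At the start of round $t$, if $\sum_{s=t_0}^{t-D-1}\Psi_s(x_s)\ge4^kM$, the algorithm increases $k$ by one and sets $t_0=t$. It then uses the product-form distribution
\begin{equation}\label{eq:mu}
\mu_t(B)\propto\exp\Big(\eta_k\sum_{s=t_0}^{t-D-1}d_s(B)\Big),\qquad|B|=m,
\end{equation}
whose vector of marginals is $x_t$. Note that $\mu_t$ is a function of $C_1,\dots,C_{t-D-1}$.

\begin{theorem}\label{thm-1}
Let $V=\sum_{t=1}^T\Psi_t(x_t)$ and $\Err=M+\sqrt{MV}$. For every sequence $C_1,\dots,C_T$ and every $m$-set $S$,
\[
\sum_{t=1}^T\Psi_t(\one_S)\le V+20\Err\qquad\text{and}\qquad(D+1)\sum_{t<T}\TV(\mu_t,\mu_{t+1})\le28\Err.
\]
\end{theorem}

\begin{theorem}\label{thm-2}
Playing $S_t\sim\mu_t$ with $D=1$ is incentive-compatible. Under truthful reports, its $(1-\frac ce)$-regret is $\O(\min\{\sqrt{NT},mN/c\})$ for every $c\in[c_f,1]$. For the modular utility, its $1$-regret is $\O(\sqrt{T\ln(eK/m)})$.
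\end{theorem}

The drawback of this approach is that a delay only postpones the reward for misreporting. It gives no guarantee for an expert who looks more than $D$ rounds ahead, and taking $D=T$ makes the regret bound trivial. The next section handles all horizons with a polylogarithmic delay.

\section{Hedge with challenges algorithm}\label{sec:4}
We first define a \emph{challenge} to an $m$-set $B$ with weights $v\in(0,\infty)^K$. Call a set $A\subseteq[K]$ \emph{admissible} if it is empty, or a singleton outside $B$, or any pair. Let $v^A=\prod_{j\in A}v_j$, and let $Z(B,v)$ be the sum of $v^A$ over admissible $A$. Draw an admissible $A$ with probability $v^A/Z(B,v)$ and form an $m$-set $\tilde S$ as follows.
\begin{itemize}
\item If $A=\emptyset$, then $\tilde S=B$.
\item If $A=\{j\}$, then $\tilde S$ is $B$ with a uniformly random member replaced by $j$.
\item If $|A|=2$, then $\tilde S$ consists of $A$ and $m-2$ other experts chosen uniformly.
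\end{itemize}
For $\beta\in[1,2]$, define
\[
Y_i=\sum_Av^A\,\P(i\in\tilde S\mid A,B),\qquad
\bar Y_i=\sum_Av^A\,\P(i\notin\tilde S\mid A,B),\qquad
F_i^\beta(B,v)=\frac{Y_i}{Y_i+\beta\bar Y_i},
\]
where the sums are over admissible sets. In particular, $F_i^1(B,v)=\P(i\in\tilde S\mid B)$.

The next theorem gives the two properties that we need. Challengers who succeed often enough pay for themselves, and $B$ hardly matters to an expert of large weight.

\begin{theorem}\label{thm-3}
(a) If $B$ has product form with marginals $x$, then for every $v$ and every $C\subseteq[K]$,
\[
\P(\tilde S\cap C\ne\emptyset)\ge\Psi_C(x)+\E\big[0.68|A\cap C|-0.5|A|\big].
\]
(b) $F_i^\beta(B,v)$ is nondecreasing in $v_i$. If $v_i\ge1$, then $|F_i^\beta(B,v)-F_i^\beta(B',v)|\le7/v_i$ for all $m$-sets $B,B'$.
\end{theorem}

By part (a), challengers break even at the success rate $0.5/0.68<0.74$. A truthful expert expects a success rate of at least $0.75$. We place a threshold between these two values. Fix $0<\delta\le\frac1{KT}$ and set
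\[
\Lambda=\ln\frac{KT}\delta,\qquad\kappa=10^{-5},\qquad\gamma=2000\Lambda,\qquad H_0=\lceil16\gamma^2\Lambda/\kappa^2\rceil=\O(\Lambda^3).
\]
For a memory length $H\ge H_0$, define the discounted success rates and the ideal weights by
\[
\omega_{s,t}=\frac1H\Big(1-\frac1H\Big)^{t-1-s},\qquad
L_{j,t}=\sum_{s<t}\omega_{s,t}X_{j,s},\qquad
w_{j,t}=e^{\gamma(L_{j,t}-0.745)}.
\]

Using $w_t$ directly would bring back the problem of Section \ref{sec:example}, since a single outcome would affect both an expert's weight and those of her rivals. We separate these effects by giving the past rounds $s<t$ independent uniform \emph{labels} $\sigma_s$, drawn afresh at each round $t$. There are two versions.

\textbf{Thinned version} ($H=H_0$, at most $m$ experts). The labels lie in $\{-1,+1\}$. Define $w_j^\pm$ in the same way as $w_{j,t}$, with $\sum_{s<t}(1\pm\sigma_s)\omega_{s,t}X_{j,s}$ in place of $L_{j,t}$. Call the labels \emph{balanced} if
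\[
\gamma\Big|\sum_{s\le t-2}\sigma_s\omega_{s,t}X_{j,s}\Big|\le\kappa\qquad\text{for all }j.
\]
If they are not balanced, play $\emptyset$. Otherwise, challenge $B$ with the weights $w_t$, and keep each $i\in\tilde S$ independently with probability $\hat q_i/q_i$, where
\[
q_i=F_i^1(B,w_t),\qquad\hat q_i=F_i^\beta\big(B,(w_i^+,w_{-i}^-)\big),\qquad\beta=e^{8\kappa}.
\]
We verify in \eqref{eq:thin} that $\hat q_i\le q_i$.

\textbf{Full version} ($H=KH_0$, exactly $m$ experts). The labels lie in $[K]$. Define $\hat w_j$ in the same way as $w_{j,t}$, with $\hat L_j=K\sum_{s<t}\one[\sigma_s=j]\omega_{s,t}X_{j,s}$ in place of $L_{j,t}$. Challenge $B$ with the weights $\hat w$ and play $\tilde S$. For the analysis, call the labels balanced if $\gamma|\hat L_j-L_{j,t}|\le\kappa$ for all $j$.

Algorithm \ref{alg} adds a rare lottery that makes the incentives strict. Each round takes $\O(K^3+KT)$ arithmetic operations.

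\begin{algorithm}[ht]
\caption{Hedge with challenges}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization:} Start delayed Hedge with $D=6H$.
\FOR{$t=1,2,\dots$}
\IF{a fresh coin with success probability $1/T$ succeeds}
\STATE (\emph{Lottery}) Draw $j\in[K]$ and $s\in[T]$ uniformly. If $s<t$ and $j\in C_s$, play a uniform $m$-set containing $j$. Otherwise, play a uniform $m$-set.
\ELSE
\STATE Draw $B\sim\mu_t$ and the labels independently. Play according to the chosen version.
\ENDIF
\STATE Observe $r_t$, draw $C_t$, and pass it to delayed Hedge.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm-4}
Both versions of Algorithm \ref{alg} are well defined, strictly incentive-compatible, and $\delta$-incentive-compatible for forward-looking experts.
\end{theorem}

Optimizing experts therefore report within $\delta$ of their beliefs. Our main theorem bounds the regret for all such reports.

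\begin{theorem}\label{thm-5}
Let $0<\delta\le\frac1{KT}$. Algorithm \ref{alg} has the incentive properties of Theorem \ref{thm-4}. For all reports with $|p_{i,t}-b_{i,t}|\le\delta$, even adaptively chosen ones, and for every $c\in[c_f,1]$, it satisfies
\[
\Big(1-\frac ce\Big)\text{-}R_T\le\O\Big(\min\Big\{\sqrt{HmT\ln\frac{eK}m},\ \frac{Hm^2}c\ln\frac{eK}m\Big\}\Big).
\]
Here $H=\O(\ln^3\frac{KT}\delta)$ for the thinned version and $H=\O(K\ln^3\frac{KT}\delta)$ for the full version.
\end{theorem}

For example, take $\delta=\frac1{KT}$ and $c=1$. The thinned version then has $(1-\frac1e)$-regret $\O(m^2\ln\frac{eK}m\ln^3(KT))$ on every instance.

\section{Impossibility of exact incentive compatibility}\label{sec:5}
Since Theorem \ref{thm-5} depends only polylogarithmically on $1/\delta$, one may hope to remove $\delta$ altogether. For $m=1$, exact incentive compatibility for forward-looking experts is consistent with sublinear regret \cite{kmm}. This is no longer true for $m=2$.

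\begin{theorem}\label{thm-6}
Let $m=2$ and $K=20$. There is a constant $a>0$ such that the following holds for all large $T$. Every algorithm that is exactly incentive-compatible for forward-looking experts has $(1-\frac{c_f}e)\text{-}R_T\ge aT$ on some instance, under truthful reports.
\end{theorem}

The proof constructs two types of expert that every proper scoring rule rates equally, although one type contributes more to a panel. It then shows that an exactly incentive-compatible algorithm must select the two types with the same probability.

\section{Conclusion and future directions}
We showed that the ratio $1-\frac ce$ is attainable in the submodular $m$-experts problem even when the experts plan arbitrarily far ahead. The regret is polylogarithmic in the inverse tolerance, and also in $T$ when $c>0$ is fixed. Zero tolerance is impossible in general.

Several questions remain. Our constants are far too large for practical use, and we do not claim that the powers of $m$ and $\Lambda$ are optimal. We do not know whether selecting exactly $m$ experts requires a polynomial dependence on $K$. Theorem \ref{thm-6} concerns $m=2$, and the best ratio under exact forward-looking incentive compatibility is open for every $m\ge2$. Finally, Definition \ref{def-2} treats outcomes as independent and rivals' reports as fixed, so it does not cover experts who try to influence their rivals.

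\begin{thebibliography}{99}\small
\bibitem{as04} A. Ageev and M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.}, 2004.
\bibitem{bbl} J. Borcea, P. Br\"and\'en, and T. Liggett. Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.}, 22:521--567, 2009.
\bibitem{bj} P. Br\"and\'en and J. Jonasson. Negative dependence in sampling. \emph{Scand. J. Stat.}, 39:830--838, 2012.
\bibitem{freeman} R. Freeman, D. Pennock, C. Podimata, and J. Wortman Vaughan. No-regret and incentive-compatible online learning. \emph{ICML}, 2020.
\bibitem{frongillo} R. Frongillo, R. Gomez, A. Thilagar, and B. Waggoner. Efficient competitions and online learning with strategic forecasters. \emph{EC}, 2021.
\bibitem{gr11} T. Gneiting and R. Ranjan. Comparing density forecasts using threshold- and quantile-weighted scoring rules. \emph{J. Bus. Econ. Stat.}, 2011.
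\bibitem{hls} N. Harvey, C. Liaw, and T. Soma. Improved algorithms for online submodular maximization via first-order regret bounds. \emph{NeurIPS}, 2020.
\bibitem{kp} M. Kapralov and R. Panigrahy. Prediction strategies without loss. arXiv:1008.3672, 2010.
\bibitem{kmm} J. Komiyama, N. Mehta, and A. Mortazavi. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483, 2025.
\bibitem{kwk} W. Koolen, M. Warmuth, and J. Kivinen. Hedging structured concepts. \emph{COLT}, 2010.
\bibitem{mss} S. Mukhopadhyay, S. Sahoo, and A. Sinha. $k$-experts: online policies and fundamental limits. \emph{AISTATS}, 2022.
\bibitem{nt26} I. Nikolaou and E. Terzi. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808, 2026.
\bibitem{radner} R. Radner. Repeated principal-agent games with discounting. \emph{Econometrica}, 1985.
\bibitem{rs17} T. Roughgarden and O. Schrijvers. Online prediction with selfish experts. \emph{NeurIPS}, 2017.
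\bibitem{sf} O. Sadeghi and M. Fazel. No-regret online prediction with strategic experts. arXiv:2305.15331, May 2023.
\bibitem{savage} L. Savage. Elicitation of personal probabilities and expectations. \emph{J. Amer. Stat. Assoc.}, 1971.
\bibitem{salem} T. Si Salem, G. \"Ozcan, I. Nikolaou, E. Terzi, and S. Ioannidis. Online submodular maximization via online convex optimization. arXiv:2309.04339, 2023.
\bibitem{sg08} M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. \emph{NeurIPS}, 2008.
\bibitem{elf} J. Witkowski, R. Freeman, J. Wortman Vaughan, D. Pennock, and A. Krause. Incentive-compatible forecasting competitions. \emph{Management Science}, 2023.
\bibitem{zm24} J. Zimmert and T. Marinov. Incentive-compatible bandits: importance weighting no more. arXiv:2405.06480, 2024.
\end{thebibliography}

\newpage
\appendix
\section*{Appendix}
\section{Missing proofs}

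\subsection{Proof of Theorem \ref{thm-1}}
For both utilities, $d_t\in[0,1]^K$ and $0\le\langle x_t,d_t\rangle\le\Psi_t(x_t)\le m\le N$. Also, $\ln\binom Km\le N$.

Fix an epoch $k$ with rounds $t_0,\dots,t_1$. Let $\eta=\eta_k$ and $V_k=\sum_{s=t_0}^{t_1}\Psi_s(x_s)$. By the restart rule,
\[
V_k\le4^kM+(D+1)N\le2\cdot4^kM.
\]
Let $\bar\mu_t$ be given by \eqref{eq:mu}, with this $k$ and $t_0$, for $t_0\le t\le t_1+D+1$. Let $\bar x_t$ be its marginals. During the epoch, $\bar\mu_t=\mu_t$.

Each $\bar\mu_{t+1}$ arises from $\bar\mu_t$ by reweighting with $e^{\eta d(B)}$ for some $d\in[0,1]^K$. By (NA),
\[
\bar x_{j,t+1}\le e^\eta\,\frac{\E_{\bar\mu_t}\big[\one[j\in B]e^{\eta d(B\setminus\{j\})}\big]}{\E_{\bar\mu_t}[e^{\eta d(B)}]}\le e^\eta\bar x_{j,t}.
\]
For $s$ in the epoch, let $J_s=\E_{\bar\mu_{s+D}}[e^{\eta d_s(B)}]$. Applying (NA) repeatedly and then the last inequality $D$ times, we get
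\[
\ln J_s\le\sum_j\bar x_{j,s+D}(e^{\eta d_{j,s}}-1)\le\eta e^{\eta(D+1)}\langle x_s,d_s\rangle=\eta e^{2^{-k}}\langle x_s,d_s\rangle.
\]
The product of the $J_s$ telescopes to $\binom Km^{-1}\sum_B\exp(\eta\sum_sd_s(B))$. Hence $\eta\sum_sd_s(S)\le N+\sum_s\ln J_s$. By concavity,
\[
\sum_{s=t_0}^{t_1}\Psi_s(\one_S)-V_k\le\sum_{s=t_0}^{t_1}\langle\one_S-x_s,d_s\rangle\le\frac N\eta+(e^{2^{-k}}-1)V_k\le5\cdot2^kM.
\]

Next, $\bar\mu_{s+D+1}\ge\bar\mu_{s+D}/J_s$ pointwise, so the distance between these two distributions is at most $1-1/J_s\le\ln J_s$. Counting the restart, the epoch contributes at most $e\eta V_k+1\le7\cdot2^kN$ to the sum of total variation distances.

Finally, if the last epoch is $k^*\ge1$, then $V\ge4^{k^*-1}M$. Thus $M\sum_{k\le k^*}2^k\le4\Err$, and this also holds if $k^*=0$. Summing over the epochs proves both claims. \qed

\subsection{Proof of Theorem \ref{thm-2}}\label{app:convert}
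Incentive compatibility holds because $\mu_{t+1}$ does not depend on round $t$. For the modular utility, take expectations in Theorem \ref{thm-1} and divide by $m$. Since $V\le mT$ and $M=2N$, the regret is $\O(N/m+\sqrt{TN/m})$. It is also at most $T$, which gives the claim.

For the submodular utility, we first show that a product-form $B$ with marginals $x$ satisfies
\begin{equation}\label{eq:cover}
\P(B\cap C\ne\emptyset)\ge\Psi_C(x).
\end{equation}
This is an equality when $|C|\le1$. Otherwise, (RR), the AM--GM inequality and concavity give
\[
\P(B\cap C\ne\emptyset)\ge1-\Big(1-\frac{x(C)}m\Big)^m\ge\Big(1-\Big(1-\frac1m\Big)^m\Big)\min\{1,x(C)\}.
\]
Since $(1-\frac1m)^m\le e^{-1-1/(2m)}\le\frac1e(1-\frac1{4m})\le1-\alpha$, inequality \eqref{eq:cover} follows.

Let $\hit_t$ be the probability that $S_t\cap C_t\ne\emptyset$, given $C_1,\dots,C_t$. We prove a statement that also serves Theorem \ref{thm-5}.

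\medskip\noindent\textbf{Claim.} \emph{Suppose that all reports are within $\frac1{KT}$ of the beliefs, and that $\sum_t\hit_t\ge V-29\Err$ always holds. Then $(1-\frac ce)\text{-}R_T\le\O(\min\{\sqrt{MT},mM/c\})$ for all $c\in[c_f,1]$.}
\medskip

Let $S^*$ attain $f^*$ and let $U=\sum_t\Psi_t(\one_{S^*})$. For any $\xi\in(0,1]$, Theorem \ref{thm-1} gives
\begin{equation}\label{eq:xi}
(1-\xi)U-\sum_t\hit_t\le49(M+\sqrt{MV})-\xi V\le\frac{650M}\xi.
\end{equation}
Let $C_t^b$ be a success set drawn from the beliefs, coupled with $C_t$ through common uniform variables. The loss is $2$-Lipschitz, so $\P(C_t\ne C_t^b)\le2/T$. As $C_t^b$ is independent of $S_t$, we get $\E\sum_tf_t(S_t)\ge\E\sum_t\hit_t-2$. Moreover, $\P(C_t^b=\{j\})=f_t(j|[K]\setminus\{j\})$. By the definition of curvature and subadditivity,
\[
\E U+2\ge\alpha f^*+(1-\alpha)\sum_{j\in S^*}f(j|[K]\setminus\{j\})\ge\big(\alpha+(1-\alpha)(1-c)\big)f^*=\Big(1-\frac ce+\frac c{100m}\Big)f^*.
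\]
Taking expectations in \eqref{eq:xi} now yields
\[
\Big(1-\frac ce\Big)\text{-}R_T\le\Big(\xi-\frac c{100m}\Big)f^*+\frac{650M}\xi+4.
\]
For $c>0$, the choice $\xi=\frac c{100m}$ gives $\O(mM/c)$. If $M\le T$, the choice $\xi=\sqrt{M/T}$ gives $\O(\sqrt{MT})$. If $M>T$, the regret is at most $T\le\sqrt{MT}$. This proves the claim.

When $S_t\sim\mu_t$, inequality \eqref{eq:cover} gives $\sum_t\hit_t\ge V$. The claim with $M=2N$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm-3}}
\textbf{Part (a).} The quantity inside the expectation equals $0.18|A\cap C|-0.5|A\setminus C|$. The case $C=\emptyset$ is immediate.

Suppose that $C=\{j\}$, so that $\Psi_C(x)=\P(j\in B)$. Consider $\P(j\in\tilde S\mid A,B)-\one[j\in B]$. It equals $0$ if $A=\emptyset$. It equals $1$ if $A=\{j\}$, because then $j\notin B$. It is at least $-\frac1m\ge-\frac12$ for any other singleton, at least $0$ for a pair containing $j$, and at least $-1$ for any other pair. In each case it is at least $0.18|A\cap C|-0.5|A\setminus C|$, as required.

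Now suppose that $|C|\ge2$. If $A\cup B$ meets $C$ and $\tilde S$ does not, then $A$ is nonempty and disjoint from $C$. Given $B$ and a singleton $A$, this has probability at most $\frac1m\le\frac12$. Hence
\begin{equation}\label{eq:union}
\P(\tilde S\cap C\ne\emptyset)\ge\P\big((A\cup B)\cap C\ne\emptyset\big)-0.5\,\E|A\setminus C|.
\end{equation}
Let $Z^-$ be the total weight of the admissible sets disjoint from $C$. It is a nonincreasing function of $B\setminus C$. Let $Z^+$ be the total weight of all singletons and pairs that meet $C$, admissible or not. It does not depend on $B$. Then $\psi=Z^-/(Z^-+Z^+)$ is a nonincreasing function of $B\setminus C$. Also, $\psi\le\P(A\cap C=\emptyset\mid B)$, with equality when $B\cap C=\emptyset$. By (NA) and \eqref{eq:cover},
\[
\P\big((A\cup B)\cap C=\emptyset\big)=\E\big[\one[B\cap C=\emptyset]\,\psi\big]\le\P(B\cap C=\emptyset)\,\E\psi\le(1-\Psi_C(x))\,\P(A\cap C=\emptyset).
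\]
Since $\Psi_C(x)\le\alpha<0.64$ and $|A|\le2$, it follows that
\[
\P\big((A\cup B)\cap C\ne\emptyset\big)\ge\Psi_C(x)+0.36\,\P(A\cap C\ne\emptyset)\ge\Psi_C(x)+0.18\,\E|A\cap C|.
\]
Together with \eqref{eq:union}, this proves (a).

\textbf{Part (b).} Let $W=\sum_{j\ne i}v_j$, and let $Q\le W^2/2$ be the total weight of the pairs that avoid $i$. Put $\iota=\one[i\notin B]$ and $\phi=\frac{K-m}{K-2}\in[0,1]$. Then
\[
Y_i=v_iW+(1-\phi)Q+\iota v_i+(1-\iota)+a',\qquad\bar Y_i=\phi Q+\iota+a.
\]
Here $a,a'\ge0$ are the contributions of the singletons other than $\{i\}$, and $a+a'\le W$. Monotonicity holds because $Y_i$ increases with $v_i$ and $\bar Y_i$ does not involve $v_i$.

Let $Z_1=Y_i+\beta\bar Y_i$, $Z_0=v_iW+(1-\phi)Q+\beta\phi Q$ and $\Gamma=\beta\phi Q/Z_0$. Note that $\Gamma$ does not depend on $B$. From $Z_1\ge Z_0$ and $Z_1\ge v_i(W+\iota)$, we get
\[
1-F_i^\beta=\frac{\beta\phi Q+\beta(\iota+a)}{Z_1}\le\Gamma+\frac2{v_i}.
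\]
For $v_i\ge1$ we have $Z_1-Z_0\le3v_i+2W$. Also, $\beta\phi Q\le\min\{W^2,Z_0\}$ and $Z_0\ge v_iW$. Therefore
\[
1-F_i^\beta\ge\frac{\beta\phi Q}{Z_1}\ge\Gamma-\frac{\beta\phi Q\,(3v_i+2W)}{Z_0^2}\ge\Gamma-\frac3{v_i}-\frac2{v_i}.
\]
So $F_i^\beta(B,v)$ lies in an interval of length $7/v_i$ that does not depend on $B$. \qed

\subsection{Proof of Theorem \ref{thm-4}}
\textbf{Balanced labels.} Fix a round $t$ and the sets $C_1,\dots,C_{t-1}$. We have $\omega_{s,t}\le1/H$ and $\sum_s\omega_{s,t}^2\le1/H$. In the thinned version, Hoeffding's inequality shows that a given $j$ violates balance with probability at most $2\exp(-\frac{\kappa^2H}{2\gamma^2})$. In the full version, $\hat L_j-L_{j,t}$ is a sum of independent centered terms bounded by $K/H$, with total variance at most $K/H$. Bernstein's inequality then gives the bound $2\exp(-\frac{\kappa^2H}{3K\gamma^2})$. In both versions,
\begin{equation}\label{eq:bal}
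\P(\text{the labels are not balanced}\mid C_1,\dots,C_{t-1})\le2Ke^{-4\Lambda}\le\frac1T.
\end{equation}

Consider the thinned version with balanced labels. Round $t-1$ adds at most $\gamma/H\le\kappa$ to $|\ln(w_j^\pm/w_{j,t})|$, so this quantity is at most $2\kappa$. Both $Y_i$ and $\bar Y_i$ are polynomials in the weights, of degree at most two and with nonnegative coefficients. Replacing $w_t$ by $(w_i^+,w_{-i}^-)$ therefore multiplies $\bar Y_i/Y_i$ by a factor in $[e^{-8\kappa},e^{8\kappa}]$. Since $\beta=e^{8\kappa}$,
\begin{equation}\label{eq:thin}
1\ge\frac{\hat q_i}{q_i}\ge\frac1{q_i+e^{16\kappa}(1-q_i)}\ge1-0.001(1-q_i).
\end{equation}
In particular, the algorithm is well defined.

\textbf{The lottery.} Fix a situation as in Section \ref{sec:3}. We also condition on the learner's randomness before round $t$; the unconditional statements follow by averaging. Given the past and her report at round $s$, expert $i$ has
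\begin{equation}\label{eq:brier}
\P(X_{i,s}=1)=1-b_{i,s}(1-b_{i,s})-(p_{i,s}-b_{i,s})^2.
\end{equation}
The conditional law of $(X_{j,s})_{j\ne i}$ depends only on $b_{i,s}$ and $p_{-i,s}$, which are fixed.

The probability that $i$ is selected through the lottery at round $\tau$ is affine in the bits $X_{j,s}$. The coefficient of each $X_{i,s}$ with $s<\tau$ is
\[
\nu=\frac{1-m/K}{KT^2}\ge\frac1{(KT)^2}.
\]
So the lottery contributes exactly $-\nu\sum_{s=t}^{\tau-1}\E(p_{i,s}-b_{i,s})^2$ to $u(P)-u(P^*)$. It remains to show that the other branch contributes at most $\nu\delta^2$ in general, and at most $0$ when $\tau=t+1$.

\textbf{The other branch.} In the thinned version, let $v=(w_i^+,w_{-i}^-)$ at round $\tau$, and let $I$ indicate that the labels of that round are balanced. In the full version, let $v=\hat w$, $\beta=1$ and $I=1$. Given the labels and $C_1,\dots,C_{\tau-1}$, this branch selects $i$ with probability
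\[
\pi=I\cdot\E_{B\sim\mu_\tau}F_i^\beta(B,v).
\]
Define
\[
\bar F(v)=\begin{cases}\E_{B\sim\mu_\tau}F_i^\beta(B,v)&\text{if }\tau-t\le D,\\ \max_BF_i^\beta(B,v)&\text{if }\tau-t>D.\end{cases}
\]
In the first case, $\mu_\tau$ is determined by the history before round $t$. Thus in both cases $\bar F$ is a fixed function, it is nondecreasing in $v_i$, and $\pi\le\bar F(v)$.

The labels of round $\tau$ are independent of all earlier play, so we may fix them. We claim that
\begin{equation}\label{eq:dom}
\E_P[\bar F(v)\mid\sigma]\le\E_{P^*}[\bar F(v)\mid\sigma].
\end{equation}
Call $s$ an \emph{own} round if $\sigma_s=+1$ (thinned version) or $\sigma_s=i$ (full version). Let $\chi_s=X_{i,s}$ for own rounds, and $\chi_s=(X_{j,s})_{j\ne i}$ for the remaining rounds. The weight $v_i$ increases with the $\chi_s$ of own rounds and depends on nothing else. The weights $v_{-i}$ depend only on the remaining $\chi_s$.

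Under $P^*$, the variables $\chi_t,\dots,\chi_{\tau-1}$ are independent. Let $h_s(\chi_t,\dots,\chi_{s-1})$ be the expectation of $\bar F(v)$ when $\chi_s,\dots,\chi_{\tau-1}$ are drawn from their truthful laws. It is nondecreasing in the coordinates of own rounds. Under $P$, the conditional law of $\chi_s$ is the truthful one if $s$ is not an own round. If $s$ is an own round, it is stochastically smaller than the truthful one, by \eqref{eq:brier}. Hence $(h_s)_{t\le s\le\tau}$ is a supermartingale under $P$, which proves \eqref{eq:dom}.

If $\tau=t+1$, then $I$ is determined by the labels and the rounds before $t$, and $\pi=I\bar F(v)$. So \eqref{eq:dom} gives $\E_P\pi\le\E_{P^*}\pi$. Together with the lottery, this proves strict incentive compatibility.

For general $\tau$, inequality \eqref{eq:dom} gives
\[
\E_P\pi-\E_{P^*}\pi\le\E_{P^*}[\bar F(v)-\pi].
\]
If $\tau-t\le D$, the right side is at most $2Ke^{-4\Lambda}$ by \eqref{eq:bal}.

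Suppose that $\tau-t>D$. Under $P^*$, the bits $X_{i,s}$ with $\tau-D\le s<\tau$ are independent and have means at least $\frac34$. Their contribution to $L_{i,\tau}$ has mean at least $\frac34(1-e^{-6})>0.748$. By Hoeffding's inequality, $L_{i,\tau}\ge0.747$ except with probability $\exp(-2\cdot10^{-6}H)\le e^{-4\Lambda}$. If this holds and the labels are balanced, then $v_i\ge e^{4\Lambda-2\kappa}$. Theorem \ref{thm-3}(b) then gives $\bar F(v)-\pi\le8e^{-4\Lambda}$.

In both cases, using $e^{2\Lambda}\ge K^4\ge2K+9$, we obtain
\[
\E_P\pi-\E_{P^*}\pi\le(2K+9)e^{-4\Lambda}\le e^{-2\Lambda}=\frac{\delta^2}{(KT)^2}\le\nu\delta^2.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm-5}}
We verify the hypothesis of the claim in Appendix \ref{app:convert}, with $M=(6H+1)N$. The randomness used to select $S_t$ is independent of $C_1,\dots,C_t$, even when the reports are adaptive. We may therefore work with a fixed sequence of success sets. Write $\E_t$ and $\P_t$ for expectation and probability when $B\sim\mu_t$ is challenged with the ideal weights $w_t$.

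\textbf{One round.} Suppose that the lottery is not used, and fix balanced labels.

In the thinned version, if $\tilde S$ meets $C_t$, consider the smallest $i\in\tilde S\cap C_t$. By \eqref{eq:thin}, it is dropped with probability at most $0.001(1-q_i)$. When $A\ne\emptyset$, we bound $1-q_i$ by $1$. When $A=\emptyset$, we have $i\in B$, so $1-q_i\le\P_t(A\ne\emptyset\mid B)$. Thinning therefore lowers the probability of meeting $C_t$ by at most $0.002\,\P_t(A\ne\emptyset)\le0.002\,\E_t|A|$.

In the full version, we apply Theorem \ref{thm-3}(a) with $v=\hat w$. Given $B$, the probability of each $A$ is within a factor $e^{4\kappa}$ of its probability under $w_t$. Also, $\big|0.68|A\cap C_t|-0.5|A|\big|\le|A|$. So passing to $\E_t$ costs at most $(e^{4\kappa}-1)\E_t|A|\le0.002\,\E_t|A|$.

The lottery and unbalanced labels have total probability at most $2/T$. Since $0.502\le0.68\cdot0.74$, Theorem \ref{thm-3}(a) gives, in both versions,
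\begin{equation}\label{eq:round}
\hit_t\ge\Psi_t(x_t)+0.68\,\E_t\big[|A\cap C_t|-0.74|A|\big]-\frac2T.
\end{equation}

\textbf{The total cost of challenges.} Let $\lambda=\gamma/H\le\kappa$ and $\Phi_t(B)=\lambda^{-1}\ln Z(B,w_t)$. There are at most $K^2$ admissible sets, so $1\le Z(B,w_t)\le K^2e^{0.51\gamma}\le e^\gamma$. Thus $0\le\Phi_t\le H$.

By definition, $w_{j,t+1}=w_{j,t}e^{\lambda(X_{j,t}-L_{j,t})}$. Put $\Delta_A=\sum_{j\in A}(X_{j,t}-L_{j,t})$, so that $|\Delta_A|\le|A|\le2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
\[
\Phi_{t+1}(B)-\Phi_t(B)=\frac1\lambda\ln\E_t[e^{\lambda\Delta_A}\mid B]\le\E_t\big[\Delta_A+2\lambda|A|\ \big|\ B\big].
\]
A set $A$ with $\sum_{j\in A}L_{j,t}<0.742|A|$ is nonempty and has weight at most $e^{-0.003\gamma}=e^{-6\Lambda}$. Such sets have total probability at most $K^2e^{-6\Lambda}\le\frac1{2T}$. Therefore
\[
\Phi_{t+1}(B)-\Phi_t(B)\le\E_t\big[|A\cap C_t|-0.74|A|\ \big|\ B\big]+\frac1T.
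\]
Average over $B\sim\mu_t$ and sum over $t$. Summation by parts and Theorem \ref{thm-1} give
\begin{align*}
1+\sum_{t=1}^T\E_t\big[|A\cap C_t|-0.74|A|\big]
&\ge\E_{\mu_T}\Phi_{T+1}-\E_{\mu_1}\Phi_1+\sum_{t<T}\big(\E_{\mu_t}\Phi_{t+1}-\E_{\mu_{t+1}}\Phi_{t+1}\big)\\
&\ge-H-H\sum_{t<T}\TV(\mu_t,\mu_{t+1})\ \ge\ -H-28\Err.
\end{align*}
Combining this with \eqref{eq:round}, we obtain
\[
\sum_t\hit_t\ge V-28\Err-H-3\ge V-29\Err.
\]
The claim in Appendix \ref{app:convert} now gives the stated bound. \qed

\subsection{Proof of Theorem \ref{thm-6}}
Let $\pi_{i,\tau}$ be the probability that $i\in S_\tau$, viewed as a measurable function of the earlier reports and outcomes.

\textbf{Two types of expert.} Fix a small $\zeta>0$. Let $y$ be uniform on $[0,\zeta]$ and let $z$ be uniform on $[0.95,0.95+\zeta]$. Write $\epsilon_{p,r}$ for the unit mass at $(p,r)$, and define two finite measures on $[0,1]\times\{0,1\}$:
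\[
\rho^+=\E\Big[\epsilon_{z,0}+\frac z{1-z}\epsilon_{z,1}\Big],\qquad
\rho^-=\E\Big[\epsilon_{y,0}+\frac y{1-y}\epsilon_{y,1}+\int_y^z\frac{\epsilon_{p,1}}{(1-p)^2}\,dp\Big].
\]
Both are absolutely continuous in $p$. Both put mass $1$ on $r=0$ and mass $n=\E\frac z{1-z}$ on $r=1$.

Let $g$ be a proper scoring rule with value function $G$. For all $p<1$, we have $g(p,0)+\frac p{1-p}g(p,1)=\frac{G(p)}{1-p}$. This function is locally Lipschitz on $(0,1)$, and by \eqref{eq:savage} its derivative is $g(p,1)/(1-p)^2$ almost everywhere. Hence
\begin{equation}\label{eq:equal}
\int g\,d\rho^+=\E\frac{G(z)}{1-z}=\int g\,d\rho^-.
\end{equation}

Define a law $\mathcal D_0$ for the beliefs and outcome of one round as follows. With probability $\frac1{1+Kn}$, the outcome is $0$ and all beliefs are independent and uniform on $[0,\zeta]$. For each $j$, with probability $\frac n{1+Kn}$, the round \emph{belongs to $j$}. In that case the outcome is $1$, the belief of $j$ is drawn from $\rho^-$ conditioned on $r=1$, and the other beliefs are independent and uniform on $[0,\zeta]$.

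The law $\mathcal D_i$ is the same, with one change. When the outcome is $0$ or the round belongs to $i$, the belief of $i$ is drawn from $\rho^+$ conditioned on the outcome. Thus $\mathcal D_i-\mathcal D_0$ is the product of $(\rho^+-\rho^-)/(1+Kn)$ and the uniform law on $[0,\zeta]^{K-1}$ for the rivals' beliefs.

\textbf{The two types are selected equally often.} We claim that, with truthful reports, $\E\pi_{i,\tau}$ is the same for i.i.d.\ rounds from $\mathcal D_0$ and for i.i.d.\ rounds from $\mathcal D_i$. It suffices to change the law of one round $t<\tau$ at a time.

Fix the history before round $t$ and all of the rivals' reports, and write $p_s=p_{i,s}$. For $t\le s<\tau$, let $\Pi_s$ be the average of $\pi_{i,\tau}$ over independent outcomes $r_{s'}\sim\mathrm{Bern}(p_{s'})$ for $s<s'<\tau$. Apply exact incentive compatibility to an expert whose later beliefs are $p_{s+1},\dots,p_{\tau-1}$ and who deviates only at round $s$. It shows that $\Pi_s$ is a proper scoring rule in $(p_s,r_s)$, for all values of its other arguments. For $s>t$, its value function is $\Pi_{s-1}$.

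Let $U_s^\pm=\int\Pi_s\,d\rho^\pm(p_t,r_t)$. We show by induction on $s$ that $U_s^+=U_s^-$ for all $r_{t+1},\dots,r_s$ and almost all $(p_{t+1},\dots,p_{\tau-1})$. The case $s=t$ is \eqref{eq:equal}. For $s>t$, the functions $U_s^\pm$ are nonnegative mixtures of proper scoring rules in $(p_s,r_s)$. So they are proper, with value functions $U_{s-1}^\pm$. By the induction hypothesis and Fubini's theorem, for almost all values of the other reports these two convex functions of $p_s$ agree almost everywhere. They then agree on all of $(0,1)$, and \eqref{eq:savage} gives $U_s^+=U_s^-$ for almost all $p_s$. This completes the induction.

Now $\Pi_{\tau-1}=\pi_{i,\tau}$. Moreover, the reports of later rounds are independent of round $t$ and have a joint density under either law. Integrating the identity $U_{\tau-1}^+=U_{\tau-1}^-$ therefore proves the claim.

Under $\mathcal D_0$, some expert $i$ satisfies $\sum_{\tau\le T}\E\pi_{i,\tau}\le mT/K=T/10$. By the claim, the same bound holds under $\mathcal D_i$.

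\textbf{The regret.} Let $\bar f$ be the expected one-round utility under $\mathcal D_i$. As $\zeta\to0$, we have $n\to19$ and $1+Kn\to381$. We use
\[
\int_0^{0.95}\frac{1-(1-p)^2}{(1-p)^2}\,dp=18.05\qquad\text{and}\qquad19(1-0.05^2)=18.9525.
\]
For distinct $j,j'\ne i$, the function $381\bar f$ has the following limiting values and marginal values:
\[
\begin{array}{c|c|c|c|c}
\{i\}\text{ or }\{j\}&j\,|\,[K]\setminus\{j\}&i\,|\,[K]\setminus\{i\}&\{j,j'\}&\{i,j\}\\\hline
19.05&18.05&18.9525&37.1&38.0025
\end{array}
\]
In particular, $c_{\bar f}\to1/19.05$.

Draw the $T$ rounds i.i.d.\ from $\mathcal D_i$. The set $S_\tau$ is independent of round $\tau$. So the learner's expected total utility is at most
\[
\frac T{381}\Big(37.1+\frac{0.9025}{10}+o_\zeta(1)\Big)\le\frac{37.20\,T}{381}
\]
when $\zeta$ is small. On the other hand, $(1-\frac1{19.05e})\cdot38.0025>37.26$. Fix a sufficiently small $\zeta$. By the law of large numbers, $f/T\to\bar f$ and $c_f\to c_{\bar f}$ almost surely. Bounded convergence then gives $\E[(1-\frac{c_f}e)f^*]\ge37.25\,T/381$ for all large $T$. By symmetry, the threshold on $T$ does not depend on $i$. Hence some fixed sequence of beliefs and outcomes has $(1-\frac{c_f}e)\text{-}R_T\ge0.05\,T/381$. \qed

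\end{document}
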